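# ADAPTIVE CONTROL OF HIDDEN MARKOV PROCESSES: THE SHARP COST OF LEARNING AT ALMOST EVERY PARAMETER

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hidden Markov Models, adaptive control, adaptive prediction, closed-loop identification, stochastic complexity

## Abstract

We determine how much reward is lost when a finite Hidden Markov Model with positive transition probabilities is controlled without knowledge of its parameter. The family of models is an arbitrary real-analytic one, with no identifiability, observability or gap condition. For almost every parameter the loss up to time $T$ can be kept $O(\log T)$ with probability 1. Where the optimal stationary regime is unique, the best constant is $\frac12\mathrm{Tr}\,SI^+$. Here $S$ is the curvature of the loss and $I^+$ is the pseudo-inverse of the closed-loop Fisher information. The mean loss behaves differently: a rate $\varphi(T)$ is attainable almost everywhere in every such family if and only if $\varphi(T)/\log T\to\infty$.

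## 1 Introduction

In Rissanen's theory [12], not knowing the parameter of a source costs a fixed multiple of $\log T$ in code length, and no procedure pays less outside a null set of parameters. Gerencsér and Molnár-Sáska [5] carried this over to Hidden Markov Models and went on to other performance indexes. For prediction errors they give the loss $\frac1{2n}\mathrm{Tr}\,SI^{-1}$ at step $n$, where $S$ is the Hessian of the limiting error probability. The smoothness of that function is assumed there, and the decisions have no effect on the process.

This paper treats the general problem, in which the decisions act on the hidden chain and on the read-outs. This is the adaptive control of a partially observed Markov decision process. We allow every real-analytic family with positive transition matrices, including the one in which all transition and read-out probabilities are unknown. There are three results, each for almost every parameter.

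- Acting optimally for a wrong parameter causes a loss that is quadratic in the error (Theorem 4.1).
- The loss can be kept $O(\log T)$ almost surely. If the optimal regime is unique, we find the best constant and prove a converse for all controllers (Theorems 6.1 and 6.2).
- In the mean, every rate that grows faster than $\log T$ is attainable, but in general $\log T$ is not (Theorem 6.3).

The closest earlier bounds are polynomial in $T$. Xiong, Chen, Gao and Zhou [16] obtain $T^{2/3}$, up to logarithms, under rank conditions. Russo, Metelli and Restelli [13] obtain $\sqrt{T\log T}$ for known read-out matrices of full rank. Both assume positive transitions, and their bounds, unlike ours, have no exceptional set. Logarithmic or nearly logarithmic bounds are known for finite parameter sets [7] and for a class of restless bandits [15]. A gap between $\log T$ and faster rates appears in [6], for rarely switching algorithms in Markovian bandits. In linear-quadratic control the loss is quadratic in the parameter error [11], but the lack of closed-loop identifiability forces a loss of order $\sqrt T$ [14].

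There are two obstacles. First, the optimal feedback is a discontinuous function of the filter and the closed loop need not mix, so its performance cannot simply be differentiated. Sections 3 and 4 replace mixing by a counting argument. Second, the closed loop need not identify the parameter. Section 5 shows that, almost everywhere, the unidentified part need not be estimated accurately.

## 2 Controlled Hidden Markov Models

The state space $\mathcal X$, the read-out space $\mathcal Y$ and the action space $\mathcal A$ are finite. The parameter set $\Theta\subset\mathbb R^d$ is open and connected.

**Definition 2.1** *At time $t$ a policy chooses an action $A_t$, possibly at random, using the earlier actions and read-outs. If $X_t=i$ and $A_t=a$, then $Y_t=y$ has probability $b_a^i(y)$, after which the state moves according to a stochastic matrix $Q_{a,y}$. The reward is $r(A_t,Y_t)\in[0,1]$, with $r$ known. In an analytic family, $b$ and $Q$ are real-analytic in $\theta\in\Theta$, with $Q_{a,y}>0$ and $\sum_ib^i_a(y)>0$ for all $a,y$. A controller is a policy that does not depend on $\theta$.*

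Prediction is the case in which $b$ and $Q$ do not depend on $a$.

Put $\Sigma=\mathcal A\times\mathcal Y$. Let $\Omega$ be the compact space of left-infinite sequences over $\Sigma$, called *pasts*. Appending $(a,y)$ to $x$ gives $xay$. We regard $r$ as a function of the last symbol. Write $f\in\mathcal H(B)$ if $|f|\le B$, and $|f(x)-f(x')|\le B\rho^h$ whenever $x,x'$ share their last $h$ symbols.

The predictive filter is updated by normalizing $Q_{a,y}^T\mathrm{diag}(b^i_a(y))\beta$. Let $\beta_\theta(x)$ be its value after the past $x$, and put
$$p_\theta(xay)=p_\theta(y|x,a)=\sum_i\beta^i_\theta(x)b_a^i(y),\qquad P_\theta f(x,a)=\sum_yp_\theta(y|x,a)f(xay).$$
We write $(P_\theta-1)f$ for $P_\theta f(x,a)-f(x)$. The next two propositions are standard, cf. [10], [16]. Their constants $\delta>0$, $\rho<1$ and $B$ are uniform on compact subsets of $\Theta$.

**Proposition 2.1** *The functions $\beta_\theta^i$ and $p_\theta$ are well defined, are at least $\delta$, and belong to $\mathcal H(B)$. Their $\theta$-derivatives of each order are jointly continuous in $(\theta,x)$. For periodic $x$ they are analytic in $\theta$.*

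**Proof:** Let $Q\ge\delta$. In logarithmic coordinates the Jacobian of the update is a stochastic matrix whose rows dominate $\delta$ times a common probability vector. So the update contracts the oscillation seminorm by $1-\delta$. The $\theta$-derivatives of each order satisfy a linear recursion with this Jacobian, forced by lower-order terms, and hence are uniformly bounded. The Arzelà–Ascoli theorem gives continuity. For periodic $x$ apply the analytic implicit function theorem. Finally decrease $\delta$ so that $p_\theta\ge\delta$. ∎

**Proposition 2.2** *There are a locally Lipschitz function $g(\theta)$ and functions $w_\theta\in\mathcal H(B)$ such that*
$$\Delta_\theta(x,a)=g(\theta)+w_\theta(x)-P_\theta(r+w_\theta)(x,a)$$
*satisfies $\min_a\Delta_\theta(x,a)=0$ for all $x$. The map $\theta\mapsto w_\theta$ can be chosen Borel and dependent on $p_\theta$ only.*

**Proof:** The optimal $\gamma$-discounted reward $V_\gamma$ is a convex function of the initial distribution. Let $\bar V$ be its maximum. One step of dynamic programming gives a vector $\beta^*\ge\delta$ with $V_\gamma(\beta^*)\ge\bar V-1$. For every $\beta$ we can write $\beta^*=\delta\beta+(1-\delta)\beta'$ with a probability vector $\beta'$. Hence $V_\gamma(\beta)\ge\bar V-1/\delta$.

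By convexity the $V_\gamma$ are uniformly Lipschitz on $\{\beta\ge\delta\}$. Fix a past $x^0$. The limit points of $V_\gamma(\beta_\theta(\cdot))-V_\gamma(\beta_\theta(x^0))$, along $\gamma=1-1/n$, form a compact set of solutions. Apply a fixed Borel selector to it. The pair $(g(\theta),w_\theta)$ solves the equation for $\theta'$ up to $O(|\theta-\theta'|)$, so $g$ is locally Lipschitz. ∎

Let $\xi_t=\xi_{t-1}A_tY_t$. Under the parameter $\theta$ this is a controlled Markov chain with kernel $P_\theta$. Its law and expectation are denoted by $\mathbb P_\theta$ and $E_\theta$.

**Definition 2.2** *The loss and the mean loss are*
$$L_n(\theta)=\sum_{t=1}^n\Delta_\theta(\xi_{t-1},A_t),\qquad R_n(\theta)=ng(\theta)-E_\theta\sum_{t=1}^nr(\xi_t).$$

Telescoping gives
$$E_\theta L_n(\theta)=R_n(\theta)+E_\theta\,[w_\theta(\xi_0)-w_\theta(\xi_n)].\tag{1}$$
Thus $g$ is the optimal average reward, and $R_n$ is within $O(1)$ of the regret against the best policy that knows $\theta$. In prediction, $L_n$ is the sum of the excess conditional error probabilities.

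We start from $\xi_0=x^0$. Any other initial distribution of the hidden state gives a law with density at most $1/\delta$ with respect to this one. So the almost sure statements and the upper bounds hold for every initialization.

**Definition 2.3** *An optimal law is a probability measure $\mu$ on $\Omega\times\mathcal A$ with $\int\Delta_\theta\,d\mu=0$ and $\int(P_\theta-1)f\,d\mu=0$ for all continuous $f$. The parameter $\theta$ is simple if it has exactly one optimal law. In that case*
$$I(\theta)=\int i_\theta\,d\mu,\qquad\text{where}\quad i_\theta(x,a)=\sum_y\frac{\nabla p_\theta\nabla p_\theta^T}{p_\theta}(xay).$$

**Lemma 2.1** *Let $n\to\infty$, with any policies and initial pasts such that $E_\theta L_n(\theta)=o(n)$. Every limit point of the expected empirical measures of $(\xi_{t-1},A_t)$, $t\le n$, is an optimal law. If $\theta$ is simple, the empirical measures converge to $\mu$ in probability. For simple $\theta$ and any fixed policy, they converge to $\mu$ almost surely on $\{L_n=o(n)\}$.*

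**Proof:** The sum $\sum_t(P_\theta-1)f$ is a bounded term plus a martingale with bounded increments. So the conditions of Definition 2.3 hold in the limit, and compactness gives the claims. ∎

## 3 Markov chains and slowly varying functions

Fix a true parameter $\theta^*$, a policy, a horizon $n$ and a possibly random initial past. Write $P_*=P_{\theta^*}$ and
$$\langle F\rangle=\frac1nE\sum_{t=1}^nF(\xi_{t-1},A_t),\qquad\|f\|=\frac1nE\sum_{t=1}^n|f(\xi_t)-f(\xi_{t-1})|,\qquad\mathrm{dr}(f)=\langle|(P_*-1)f|\rangle+\frac1n.$$
Since $p_{\theta^*}\ge\delta$ and $P_\theta-P_*$ annihilates constants,
$$\langle|(P_\theta-P_*)f|\rangle\le C|\theta-\theta^*|\,\|f\|.\tag{2}$$

A bounded process with drift $\varepsilon$ can have steps of size $\varepsilon^{1/2}$, as a diffusion does. A Hölder function of the past cannot.

**Proposition 3.1** *There are $\alpha\in(\frac12,1)$ and $C$, depending only on $|\Sigma|,\rho,B$, such that $\|f\|\le C\,\mathrm{dr}(f)^\alpha$ for all $f\in\mathcal H(B)$.*

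The reason is that $f$ can linger only at a thin set of levels. This is a statement of Sard's type, similar in spirit to the results on the Mather quotient in [4].

Increasing $\rho$, assume that $\rho^l=1/2$ for an integer $l$. Fix $m$ with $|\Sigma|\rho^{m/4}<1$. Let $h$ be a multiple of $2^ml$ and put $\eta=\rho^h$. Call $x$ *slow* if deleting up to $h$ of its last symbols changes $f$ by at most $\eta$.

**Lemma 3.1** *The closed $\eta$-neighbourhood $O$ of $\{f(x):x\text{ slow}\}$ has Lebesgue measure at most $C\eta^\kappa$, where $\kappa=2^{-m-1}$.*

**Proof:** Put $h_i=2^{i-m}h$ for $0\le i\le m$. The dyadic intervals of length $\rho^{h_i}$ form generation $i$. For such an interval $J$, take all slow $x$ with $f(x)\in J$ and cut their last $h$ symbols into consecutive blocks of length $h_i$. Let $N_i(J)$ be the number of different words obtained.

If two slow pasts produce a common block, their values differ by at most $2\eta+B\rho^{h_i}$. So each word is counted for a bounded number of intervals. A block of length $h_{i+1}$ consists of two blocks of length $h_i$. Summing over the children $J'$ of $J$, we get
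$$\sum_{J'}N_{i+1}(J')\le CN_i(J)^2.$$
Call $J'$ *heavy* if $N_{i+1}(J')>\rho^{h_i/2}N_i(J)^2$. At most $C\rho^{-h_i/2}$ of the $\rho^{-h_i}$ children are heavy. Hence the heavy intervals of all generations have total length at most $C\rho^{h_0/2}=C\eta^\kappa$.

If a point lies in no heavy interval, then along the intervals containing it
$$N_{i+1}^{1/h_{i+1}}\le\rho^{1/4}N_i^{1/h_i}.$$
Thus $N_m^{1/h}\le|\Sigma|\rho^{m/4}<1$, and so $N_m=0$. The heavy intervals therefore cover all values at slow pasts. Each has length at least $\eta$, and the lemma follows. ∎

**Proof of Proposition 3.1:** We may assume that $\varepsilon=\mathrm{dr}(f)$ is small. Put $Z_t=f(\xi_t)$ and $D_t=Z_t-Z_{t-1}$. We argue as in Tanaka's formula. For a convex $C^1$ function $\Psi$ on $[-B,B]$,
$$\frac1nE\sum_t\big[\Psi(Z_t)-\Psi(Z_{t-1})-\Psi'(Z_{t-1})D_t\big]\le C\varepsilon\sup|\Psi'|,$$
and all brackets are nonnegative. The choice $\Psi(z)=z^2$ gives $\frac1nE\sum D_t^2\le C\varepsilon$. With $\Psi''=1_O$ and $\Psi'(0)=0$, the bracket equals $D_t^2/2$ whenever $\xi_t$ is slow. Hence
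$$\frac1nE\sum_tD_t^2\,1\{\xi_t\text{ slow}\}\le C\varepsilon\eta^\kappa.$$
If $t\ge h$ and $\xi_t$ is not slow, then $\sum_{i<h}D_{t-i}^2>\eta^2/h$. So the expected fraction of times that are not slow is at most $Ch^2\varepsilon/\eta^2$. The Cauchy–Schwarz inequality, applied to the two kinds of times, gives
$$\|f\|\le C(\varepsilon\eta^\kappa)^{1/2}+Ch\varepsilon/\eta.$$
Choose $h$ so that $\eta$ is comparable to $\varepsilon^{1/4}$, and take $\alpha=\frac12+\frac\kappa8$. ∎

## 4 The loss caused by a wrong parameter

Let $\theta$ range over a ball $D$ whose closed $2k_0$-neighbourhood lies in $\Theta$. Scales are numbers of the form $2^{-j}k_0$, $j\ge0$. Put $g[\zeta;v]=g(\zeta+v)+g(\zeta-v)-2g(\zeta)$ and
$$\omega(\theta,k)=\sup_{|\zeta-\theta|\le k,\ |v|\le k}|g[\zeta;v]|,\qquad\chi(\theta,k)=1+\sum_{\text{scales }k'>k}\frac{\omega(\theta,k')^\alpha}{k'}.$$
A *balanced combination* of radius $k$ at $\zeta$ is a function $\phi=\sum a_iw_{\zeta+v_i}$ with $|v_i|\le k$, $\sum a_i=0$, $\sum a_iv_i=0$ and $\sum|a_i|\le1$.

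**Lemma 4.1** *Let $s$ be a scale with $|\zeta-\theta|\le s$, $|\zeta-\theta^*|\le s$, $1/n\le s^2$ and $\langle\Delta_\zeta\rangle\le s^2$. Let $k\ge s$ be a scale, $|v|\le k$, and let $\phi$ be a balanced combination of radius $k$ at $\zeta$. With $\omega=\omega(\theta,k)$ and $\chi=\chi(\theta,k)$,*
$$\big|\langle\Delta_{\zeta+v}+\Delta_{\zeta-v}\rangle-g[\zeta;v]\big|\le Ck^2\chi,\tag{3}$$
$$\|w_{\zeta+v}-w_\zeta\|\le Ck\chi,\qquad\mathrm{dr}(\phi)\le C(\omega+k^2\chi).\tag{4}$$

**Proof:** For any parameter $\vartheta$,
$$\Delta_\vartheta=g(\vartheta)-G_\vartheta-U_\vartheta-(P_*-1)w_\vartheta,\tag{5}$$
where
$$G_\vartheta=P_\vartheta r+(P_\vartheta-P_*)w_\zeta,\qquad U_\vartheta=(P_\vartheta-P_*)(w_\vartheta-w_\zeta).$$
The function $G_\vartheta$ has uniformly bounded derivatives in $\vartheta$. Put
$$u(k)=1+k^{-1}\sup_{|v|\le k}\|w_{\zeta+v}-w_\zeta\|.$$
By (2), $\langle|U_{\zeta+v}|\rangle\le Ck^2u(k)$. Also $\langle(P_*-1)f\rangle=O(1/n)$ for bounded $f$. Taking the second difference of (5) and averaging, we get
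$$\big|\langle\Delta_{\zeta+v}+\Delta_{\zeta-v}\rangle-g[\zeta;v]\big|\le Ck^2u(k).\tag{6}$$
Since $\Delta\ge0$, this gives $\langle|\Delta_{\zeta+v}|\rangle\le\omega+Ck^2u(k)$.

Now combine the equations (5) with the coefficients $a_i$. It follows that $(P_*-1)\phi$ is a constant plus a function of mean absolute value at most $C(\omega+k^2u(k))$. The mean of $(P_*-1)\phi$ is $O(1/n)$, so the constant obeys the same bound. Thus
$$\mathrm{dr}(\phi)\le C(\omega+k^2u(k)).\tag{7}$$
Apply Proposition 3.1 to $\phi=(w_{\zeta+v}-2w_{\zeta+v/2}+w_\zeta)/4$. Since $u^\alpha\le u$, we obtain
$$u(k/2)\le(1+Ck^{2\alpha-1})u(k)+C\omega(\theta,k)^\alpha/k.$$
The product of the factors converges because $2\alpha>1$, and $u(k_0)\le C$. So $u(k)\le C\chi(\theta,k)$. Substitute this into (6) and (7). ∎

**Theorem 4.1** *The distributional Hessian of $g$ is a locally finite measure. At almost every $\theta$, the function $g$ has a second-order Taylor expansion, $\omega(\theta,k)=O(k^2)$, and*
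$$E_\theta L_n(\theta)\le C(\theta)\big(1+n|\zeta-\theta|^2+E_\theta L_n(\zeta)\big)\tag{8}$$
*for all $\zeta$, all $n$, all policies and all initial pasts.*

The last term vanishes for a policy that always takes an action with $\Delta_\zeta=0$.

**Proof:** *Step 1.* Apply (3) with $\theta^*=\zeta$, a policy with $\Delta_\zeta=0$, and $n$ large. This gives
$$g[\zeta;v]\ge-e,\qquad e=Cs^2\chi(\theta,s),\qquad\text{for }|\zeta-\theta|\le s,\ |v|\le s.$$
Let $m_s(\theta)$ be the mean of $g[\theta;v]$ over $|v|\le s$. The function $F(v)=g[\theta;v]+e$ is nonnegative on this ball, and
$$F(z+v)+F(z-v)-2F(z)=g[\theta+z;v]+g[\theta-z;v].$$
Averaging over $|v|\le s/2$ gives $F(z)\le e+2^d(m_s+e)$ for $|z|\le s/2$. For $|z|,|v|\le s/4$, the same identity bounds $g[\theta+z;v]$ by $e+F(z+v)+F(z-v)$. Consequently
$$\omega(\theta,s/4)\le2^{d+1}m_s(\theta)+Cs^2\chi(\theta,s).\tag{9}$$

*Step 2.* The integral $\int_Dg[\theta;v]\,d\theta$ is the difference of the integrals of $g(\cdot+v)-g$ over $D$ and over $D-v$. It is $O(|v|^2)$ because $g$ is Lipschitz. Put $a(k)=k^{-2}\int_D\omega(\theta,k)\,d\theta$. Integrating (9) and using Jensen's inequality,
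$$a(s/4)\le C+C\sum_{k>s}k^{2\alpha-1}a(k)^\alpha\le C+C\max_{k>s}a(k)^\alpha.$$
As $\alpha<1$, the numbers $a(k)$ are bounded. So the second difference quotients of $g$ are bounded in $L^1(D)$, and its Hessian is a measure. Moreover $\sup_s\chi(\theta,s)$ is integrable, and hence finite almost everywhere.

*Step 3.* Let $\nu$ be the Laplacian of $g$. The classical formula for spherical means gives, for small $s$,
$$|m_s(\theta)|\le C\int_0^s|\nu|(B(\theta,t))\,t^{1-d}dt.$$
For almost every $\theta$ we have $|\nu|(B(\theta,t))=O(t^d)$. Then (9) yields $\omega(\theta,k)=O(k^2)$.

To prove (8), take $\theta^*=\theta$. Let $s$ be the least scale that is at least $|\zeta-\theta|$, $n^{-1/2}$ and $\langle\Delta_\zeta\rangle^{1/2}$, and use (3) with $k=s$ and $v=\theta-\zeta$. If there is no such scale, (8) is trivial.

*Step 4.* Almost every such $\theta$ is a point of differentiability of $g$. Summing second differences dyadically gives
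$$|g(\theta+v)-g(\theta)-\nabla g(\theta)v|\le C(\theta)|v|^2.$$
Consider the set where $C(\theta)\le M$. The function $g$ lies between the supremum of the lower paraboloids and the infimum of the upper paraboloids based on this set. These two envelopes are semiconvex and semiconcave, respectively. By Alexandrov's theorem [3] they have second-order expansions almost everywhere. They coincide on the set, so the expansions agree at its density points. ∎

We now identify the quadratic term. Call a compact set $K$ a *Lusin set* if $\theta\mapsto w_\theta$ is continuous on $K$ in the supremum norm. Countably many Lusin sets cover almost all of $\Theta$.

**Theorem 4.2** *There is a measurable matrix function $S\ge0$ such that the following holds for each Lusin set $K$ and almost every simple $\theta\in K$. Let $s\to0$ through real values and $ns^2\to\tau\in(0,\infty)$. Take any policies and initial pasts with $E_\theta L_n(\theta)=O(1)$. Then there are random affine functions $A_n$, with coefficients bounded in $L^1$, such that*
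$$E_\theta\big|L_n(\theta+sv)-A_n(v)-\tfrac\tau2v^TS(\theta)v\big|\to0,\tag{10}$$
*uniformly over bounded $v$ with $\theta+sv\in K$. Moreover, uniformly over $\zeta\in K$ with $n|\zeta-\theta|^2$ bounded, and over policies with $\Delta_\zeta=0$,*
$$E_\theta L_n(\theta)=\tfrac n2(\zeta-\theta)^TS(\theta)(\zeta-\theta)+o(1).\tag{11}$$

**Proof:** Let $\theta$ be a density point of $K$ at which Theorem 4.1 holds. Use Lemma 4.1 with $\theta^*=\zeta=\theta$. For $k\ge Cs$, balanced combinations of radius $k$ satisfy
$$\mathrm{dr}(\phi)\le Ck^2,\qquad\|\phi\|\le Ck^{2\alpha}.\tag{12}$$

Put $D_v=w_{\theta+v}-w_\theta$ and $\Gamma(v)=\int(\nabla P_\theta)D_v\,d\mu$. Apply (12) to a policy with $\Delta_\theta=0$ and let its horizon tend to infinity. By (2) and Lemma 2.1, $|\sum a_i\Gamma(v_i)|\le Ck^{2\alpha}$ for every balanced combination. Hence $\Gamma(ke_i)/k$ converges along the scales, where the $e_i$ are the coordinate vectors. Also, for $|v|\le k$, the value $\Gamma(v)$ is within $O(k^{2\alpha})$ of the linear interpolant through the points $ke_i$. Thus $\Gamma(v)=\Gamma_0v+O(|v|^{2\alpha})$ for a matrix $\Gamma_0$. Define
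$$S=\nabla^2g-\int(\nabla^2P_\theta)(r+w_\theta)\,d\mu-\Gamma_0-\Gamma_0^T.\tag{13}$$

Return to the given policies. Choose $v^i\to e_i$ with $\theta+sv^i\in K$. Let $\mathcal D$ subtract from a function of $v$ its affine interpolant at $0,v^1,\dots,v^d$. Sum (5) over $t$ at $\vartheta=\theta+sv$ and apply $\mathcal D$. We treat the terms in turn, with all errors measured in $L^1$.

By Taylor's formula and Lemma 2.1, $g$ and $G$ contribute the first two terms of (13).

For $U$, take a small number $k=2^js$. By (12), $\|D_{sv}/s-D_{kv}/k\|\le Ck^{2\alpha-1}$. By (4), $\|D_{sv}\|=O(s)$. Therefore
$$\sum_tU_{\theta+sv}=s^2\sum_tv^T(\nabla P_\theta)D_{kv}/k+O(k^{2\alpha-1})+o(1).$$
For $k$ bounded away from zero the functions $D_{kv}/k$ are equicontinuous, so Lemma 2.1 applies to them uniformly. Letting $s\to0$ and then $k\to0$, we get $\sum_tU_{\theta+sv}=\tau v^T\Gamma_0v+o(1)$.

Finally, $\phi=\mathcal Dw_{\theta+sv}$ is a bounded multiple of a balanced combination, and $\sup|\phi|\to0$ because $K$ is a Lusin set. The sum $\sum_t(P_\theta-1)\phi$ equals $\phi(\xi_n)-\phi(\xi_0)$ minus a martingale. The variance of this martingale is at most
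$$E\sum_t(\phi(\xi_t)-\phi(\xi_{t-1}))^2\le\sup|\phi|^2+2n\sup|\phi|\,\mathrm{dr}(\phi)\to0.$$

This proves (10), with $A_n$ the interpolant of $L_n(\theta+sv)-\frac\tau2v^TSv$. Its coefficients are bounded in $L^1$ by (3).

Every limit of the polynomials $E_\theta A_n(v)+\frac\tau2v^TSv$ is nonnegative, so $S\ge0$. In the situation of (11), take $s=n^{-1/2}$. Then (8) gives $E_\theta L_n(\theta)=O(1)$. Along a subsequence with $(\zeta-\theta)/s\to v_0$, a limit polynomial vanishes at $v_0$, so it equals $\frac12(v-v_0)^TS(v-v_0)$. Put $v=0$. ∎

For simple $\theta$ define
$$c(\theta)=\frac12\lim_{\varepsilon\downarrow0}\mathrm{Tr}\,S(\theta)(I(\theta)+\varepsilon\,\mathrm{Id})^{-1}.$$
This equals $\frac12\mathrm{Tr}\,SI^+$ if $\ker I\subset\ker S$, and is infinite otherwise. We shall see that the second case occurs only on a null set.

## 5 Estimation of Hidden Markov Models in closed loop

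**Definition 5.1** *A loop for $\theta$ is a nonempty closed set $\mathcal M\subset\{\Delta_\theta=0\}$ such that, for all $(x,a)\in\mathcal M$ and all $y$, there is an $a'$ with $(xay,a')\in\mathcal M$. A policy is confined to $\mathcal M$ if $(\xi_{t-1},A_t)\in\mathcal M$ for all $t$.*

The set $\{\Delta_\theta=0\}$ is a loop, and so is the support of any optimal law. The loops form a compact family in the Hausdorff metric. Enumerate the cylinder sets $C_i$, and let $\mathcal M(\theta)$ be the loop that minimizes $\sum_i3^{-i}1\{\mathcal M\cap C_i\ne\emptyset\}$. It depends measurably on $\theta$ and is minimal under inclusion. By Lemma 2.1 it carries an optimal law, and by minimality it is the support of every optimal law that it carries.

**Lemma 5.1** *There is a countable family of analytic charts $(u,z)$, each onto a box, such that almost every $\theta$ lies in one of them with the following properties.*

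*(a) For all $(x,a)\in\mathcal M(\theta)$ and all $y$, the probability $p_{(u,z)}(y|x,a)$ is independent of $z$ throughout the box.*

*(b) The $u$-gradients of these probabilities at $\theta$ span the $u$-space.*

**Proof:** Let $\mathcal N$ be the common kernel at $\theta$ of the differentials of these probabilities. Let $\Pi$ be the set of periodic pasts $x$ for which $\nabla p_\theta(x)$ vanishes on $\mathcal N$. We claim that the closure of $\Pi$ contains every $xay$ with $(x,a)\in\mathcal M(\theta)$.

Take the two-sided stationary process $(\sigma_t)$ of symbols defined by an optimal law with support $\mathcal M(\theta)$. Let $V_t$ be the set of pasts $x$ such that $\nabla p_\theta(x\sigma_{t+1}\dots\sigma_{t+m})$ vanishes on $\mathcal N$ for all $m\ge1$. Then $\xi_t\in V_t$ almost surely, and $V_t\sigma_{t+1}\subset V_{t+1}$.

The filter update is rational. So each condition defining $V_t$ is a system of polynomial equations in $(\beta_\theta(x),\nabla\beta_\theta(x))$. By Hilbert's basis theorem finitely many of them suffice. The stationary sequence $V_t$ therefore takes only countably many values. By Poincaré's recurrence theorem, almost surely $V_{-m}=V_0$ for arbitrarily large $m$.

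For such an $m$, the word $W=\sigma_{-m+1}\dots\sigma_0$ satisfies $V_{-m}W\subset V_{-m}$. Hence $\nabla p_\theta(\xi_{-m}W^i)$ vanishes on $\mathcal N$ for all $i\ge1$. Letting $i\to\infty$, the past $\dots WW$ belongs to $\Pi$. It shares its last $m$ symbols with $\xi_0$, which proves the claim.

For each finite tuple of periodic pasts, the map $\theta\mapsto(p_\theta(x_i))_i$ is analytic. Outside a single null set, all these countably many maps have their maximal rank. Let $\theta$ lie outside this set. By the claim there are $x_1,\dots,x_e\in\Pi$ whose gradients form a basis of $\mathcal N^\perp$. Put $u=(p(x_i))_{i\le e}$. Complete $u$ to a chart by some of the original coordinates, and take a small rational box.

For $x\in\Pi$ the map $(u,p(x))$ has rank $e$ at $\theta$, hence rank at most $e$ everywhere. So $p(x)$ is independent of $z$ on the box, and (a) follows by continuity. Property (b) holds because $\mathcal N=\ker du$. Countably many such charts suffice. ∎

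A bar will denote the $uu$-block of a matrix in the chart. By (b), Lemma 2.1 and compactness, there is a $\lambda>0$ such that, for all large $\ell$, every policy confined to $\mathcal M(\theta)$ has $\ell$-step mean $\langle\bar i_\theta\rangle\ge2\lambda\,\mathrm{Id}$. For simple $\theta$ this mean tends to $\bar I(\theta)$, uniformly in the policy. Also $\frac12\mathrm{Tr}\,\bar S\bar I^{-1}\le c(\theta)$, with equality if $c(\theta)$ is finite.

Fix $\varepsilon\in(0,1)$. By Lusin's theorem and countable subdivision, almost all of $\Theta$ is covered by countably many compact *cells* $\mathcal C$ with the following properties.

1. The points of $\mathcal C$ share a chart from Lemma 5.1 and satisfy Theorem 4.1. Either none is simple, or all are simple and satisfy Theorem 4.2 with a common $K\supset\mathcal C$.
2. The pasts occurring in $\mathcal M(\theta)$ have the same set of suffixes of length $h$ for all $\theta\in\mathcal C$. Here $h$ is so large that the terms $O(\rho^h)$ below are at most $\varepsilon^2$.
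3. On $\mathcal C$, $w_\theta$ varies by at most $\varepsilon^2$ in the supremum norm. In the simple case $c$ varies by at most $\varepsilon$ or is identically infinite.
4. The diameter of $\mathcal C$ is at most $\varepsilon_1$. For $\theta,\zeta\in\mathcal C$ and any policy confined to $\mathcal M(\zeta)$, the $\ell$-step mean of $\bar i_\theta$ under $\theta$ is at least $\lambda\,\mathrm{Id}$. In the simple case it is within $\varepsilon_1$ of $\bar I(\theta)$.

The choices are made in this order: the chart, $h$, $\lambda$ and a bound on $S$; then a sufficiently small $\varepsilon_1$; then $\ell$; then the diameter.

Given a cell and a value $z_0$, put $\mathcal U=\{u:(u,z_0)\in\mathcal C\}$. The pair $(\mathcal C,z_0)$ *serves* $\theta=(u,z)\in\mathcal C$ if $u$ belongs to $\mathcal U$ and is a density point of it. Choose countably many $z_0$ so that the union of the sets $\mathcal U$ has maximal measure. By Fubini's theorem they serve almost all of $\mathcal C$.

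The *local controller* of $(\mathcal C,z_0)$ works in epochs of length $m_j=\lceil(1+\varepsilon)^j\rceil$. Fix $q$ with $(1+\varepsilon)^{-q}\le\varepsilon/2$, and let $\psi=\nabla_u\log p$ at a fixed point of $\mathcal C$. The controller keeps a working past $\tilde\xi$, to which it appends the observed symbols. Before epoch $j$ it chooses $\hat u\in\mathcal U$ minimizing the norm of
$$\Psi(u')=\sum_t\big[\psi(\tilde\xi_{t-1}A_tY_t)-P_{(u',z_0)}\psi(\tilde\xi_{t-1},A_t)\big],$$
where $t$ runs over the preceding $q$ epochs. It sets $\zeta=(\hat u,z_0)$ and replaces $\tilde\xi$ by a past from $\mathcal M(\zeta)$ with the same last $h$ symbols. During the epoch it keeps $(\tilde\xi_{t-1},A_t)$ in $\mathcal M(\zeta)$. Initial choices are arbitrary.

Other steps may be inserted between epochs, and the local controller ignores them. Let $\Lambda_j$ be the loss in epoch $j$, and let $\mathcal F_j$ be the history before it.

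**Proposition 5.1** *Let $\theta$ be served, and let the local controller be used in epochs $j-q,\dots,j$. Then $E_\theta(\Lambda_j^2|\mathcal F_{j-q})\le C(\theta)$. If $\theta$ is simple and nothing is inserted just before epoch $j$, then*
$$E_\theta(\Lambda_j|\mathcal F_{j-q})\le\varepsilon\big[(1+C_0\varepsilon)c(\theta)+C_0\varepsilon\big]+o(1),$$
*where $C_0$ is an absolute constant and the $o(1)$ is non-random.*

**Proof:** Write $\theta=(u,z)$ and $\theta^\circ=(u,z_0)$. By Lemma 5.1(a), the two parameters give the same probabilities along the working past. The true conditional probabilities differ from these by a total of $O(1)$ in each epoch. The total is $O(\rho^h)$ if nothing was inserted and $j$ is large. The same bounds hold for the difference between the values of $\Delta_\theta$ along the true and the working past.

*The estimator.* Let $N$ be the number of terms in $\Psi$, so that $\lim m_j/N\le\varepsilon(1+\varepsilon)$. Up to $O(1)$, $\Psi(u)$ is a martingale with bounded increments. Hence $\Psi(u)/\sqrt N$ has bounded conditional moments of every order. Furthermore
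$$\Psi(u')=\Psi(u)-NH(u')(u'-u),$$
where $H$ is Lipschitz and within $O(\varepsilon_1)$ of the empirical mean of $\bar i_{\theta^\circ}$.

Apply property 4 and Azuma's inequality to blocks of length $\ell$. Outside an event of probability $O(e^{-aN})$, with $a>0$, the symmetric part of $H$ is at least $\frac\lambda2\mathrm{Id}$, and in the simple case $H=\bar I(\theta^\circ)+O(\varepsilon_1)$. Since $|\Psi(\hat u)|\le|\Psi(u)|$, we then have $|\hat u-u|\le C|\Psi(u)|/N$. Thus $\sqrt N(\hat u-u)$ has bounded conditional moments.

On the same event, suppose also that $|\Psi(u)|\le N^{2/3}$. As $u$ is a density point, $\mathcal U$ contains a point within $o(|\Psi(u)|/N)$ of $u+H(u)^{-1}\Psi(u)/N$. Therefore
$$N(\hat u-u)=H(u)^{-1}\Psi(u)+o(|\Psi(u)|).$$
In the simple case the conditional second moment of $\Psi(u)/\sqrt N$ is $\bar I+O(\varepsilon_1)+o(1)$. For small $\varepsilon_1$ it follows that
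$$E_\theta\big(\tfrac N2(\zeta-\theta^\circ)^TS(\theta^\circ)(\zeta-\theta^\circ)\,\big|\,\mathcal F_{j-q}\big)\le c(\theta^\circ)+\varepsilon+o(1).\tag{14}$$

*The loss.* A policy confined to $\mathcal M(\theta)$ has the same law under $\theta$ and $\theta^\circ$, so $g(\theta)\le g(\theta^\circ)$. Consider the chain started from the working past and confined to $\mathcal M(\zeta)$. It too has the same law under both parameters. By (1), property 3 and (8),
$$E_\theta L_{m_j}(\theta)\le E_{\theta^\circ}L_{m_j}(\theta^\circ)+2\varepsilon^2\le C(1+m_j|\zeta-\theta^\circ|^2).\tag{15}$$
The same bound holds for the remaining loss from every intermediate past. Expanding the square of the sum, its second moment is therefore at most $C(1+m_j|\zeta-\theta^\circ|^2)^2$.

The true law of the epoch has bounded density with respect to the law of this chain, which proves the first claim. If nothing was inserted, the density is $1+O(\rho^h)$. Use the first inequality in (15), then (11) at $\theta^\circ$, then (14). Large values of $m_j|\zeta-\theta^\circ|^2$ are negligible by (15) and the moment bounds. ∎

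## 6 Adaptive control of finite state Hidden Markov Models

**Theorem 6.1** *For every analytic family and every $\varepsilon>0$ there is a controller such that, for almost every $\theta$, we have $L_T(\theta)=O(\log T)$ with probability 1. For almost every simple $\theta$ it satisfies, with probability 1,*
$$\limsup_{T\to\infty}\frac{L_T(\theta)}{\log T}\le(1+\varepsilon)c(\theta)+\varepsilon.$$

**Proof:** It remains to select a local controller. We use the least accepted hypothesis of a countable list, in the manner of Cover [2].

Let $\nu_\theta$ be the stationary law of the symbols under independent uniform actions. Represent it in $\ell^2$ by the probabilities of all words $W$, with weights $(2|\Sigma|)^{-|W|}$. It is continuous in $\theta$ and determines $p_\theta$, and hence $\Delta_\theta$. The hidden chain satisfies the Doeblin condition. So the empirical vector $\hat\nu$ from $m$ uniformly random actions satisfies $E_\theta|\hat\nu-\nu_\theta|^2\le C(\theta)/m$, from any past.

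Exhaust the served sets, up to null sets, by compact sets $H_k$. Put $c_k=\sup_{H_k}c$, with $c_k=\infty$ for cells that are not simple. From the image $\nu(H_k)$ retain the points $\nu$ with
$$c_k\le\varepsilon+\inf\{c_l:\nu\in\nu(H_l)\}.$$
By inner regularity we obtain compact sets $\mathcal K_1,\mathcal K_2,\dots$, each with a local controller, whose union contains $\nu_\theta$ for almost every $\theta$. For almost every $\theta$, if $\nu_\theta\in\mathcal K_k$, then controller $k$ serves some $\theta'$ with $p_{\theta'}=p_\theta$. In the simple case $c(\theta')\le c(\theta)+2\varepsilon$. Let $k(\theta)$ be the least such index.

Insert blocks of uniformly random actions, of lengths $l_i\to\infty$, between epochs. Block $i$ *accepts* $k$ if $\mathrm{dist}(\hat\nu,\mathcal K_k)\le l_i^{-1/4}$. After $i$ blocks use the least $k\le i$ accepted by a majority of them, or $k=1$ if there is none. The conditional probability that block $i$ errs about some $k\le k(\theta)$ tends to zero, uniformly in the history. A union bound over the possible majorities gives
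$$\mathbb P_\theta(\text{the choice after }i\text{ blocks is not }k(\theta))=O(e^{-Mi})\quad\text{for every }M.\tag{16}$$

Take $l_i=i$ and put block $i$ before epoch $i^3$. Almost surely the choice is eventually $k(\theta)$. It therefore suffices to treat the procedure that is forced to use $k(\theta)$ from some fixed epoch on.

Along each residue class modulo $q+1$, the variables $\Lambda_j-E_\theta(\Lambda_j|\mathcal F_{j-q})$ are martingale differences bounded in $L^2$. Their sum up to $J$ is $o(J)$ almost surely. The inserted steps, and the conditional means of the epochs that follow them, contribute $O(J^{2/3})$. There are at most $\log T/\log(1+\varepsilon)+O(1)$ epochs by time $T$. Proposition 5.1 now gives the theorem, after a change of $\varepsilon$. ∎

The converse shows that $c(\theta)$ is the best constant.

**Theorem 6.2** *For every controller and almost every simple $\theta$, with probability 1,*
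$$\limsup_{T\to\infty}\frac{L_T(\theta)}{\log T}\ge c(\theta).$$
*In particular, by Theorem 6.1, $\ker I\subset\ker S$ and $c=\frac12\mathrm{Tr}\,SI^+$ at almost every simple parameter.*

**Proof:** We follow Le Cam's method of local averaging [9]. Let $K$ be a Lusin set of simple points on which $I$ is continuous. Fix $\varepsilon,\eta,M>0$, and put $n_j=\lfloor(1+\eta)^j\rfloor$ and $\tau=\eta/(1+\eta)$.

Let $\Lambda_j(\theta)$ now denote the loss over $(n_j,n_{j+1}]$, and let $J_j(\theta)$ be the empirical mean of $i_\theta$ up to time $n_{j+1}$. Put $\lambda_j(\theta)=\min(M,\Lambda_j(\theta))$ if $\theta\in K$ and $J_j(\theta)\le I(\theta)+\varepsilon\,\mathrm{Id}$. Put $\lambda_j(\theta)=M$ otherwise. Define
$$\kappa(\theta)=\tfrac12E\min(M,\tau V^TS(\theta)V),\qquad V\sim N\big(0,(I(\theta)+3\varepsilon\,\mathrm{Id})^{-1}\big).$$
Let $s=n_{j+1}^{-1/2}$ and $\gamma=N(0,\varepsilon^{-1}\mathrm{Id})$. We claim that, for almost every $\theta\in K$ and every event $F$ depending on finitely many steps,
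$$\liminf_j\int E_{\theta+sv}[1_F\lambda_j(\theta+sv)]\,\gamma(dv)\ge\mathbb P_\theta(F)\kappa(\theta).\tag{17}$$
Values of $v$ with $\theta+sv\notin\Theta$ have vanishing weight and are ignored.

By Taylor's formula, the log-likelihood ratio of the first $n_{j+1}$ steps is $v^TZ_j-\frac12v^TJ_jv+o_P(1)$, where $Z_j$ is the normalized score. For fixed $v$ the likelihood ratios have bounded second moments. So the joint law of $v$ and the data is contiguous to $\gamma\otimes\mathbb P_\theta$. Moreover, the posterior law of $v$ is within $o_P(1)$ in total variation of the Gaussian law with covariance $(J_j+\varepsilon\,\mathrm{Id})^{-1}$ and mean $m=(J_j+\varepsilon\,\mathrm{Id})^{-1}Z_j$.

Fix a large $M'$ and distinguish three cases for the data.

(i) Suppose that $J_j(\theta)\le I(\theta)+2\varepsilon\,\mathrm{Id}$ fails. By continuity, $\lambda_j(\theta+sv)=M$ for bounded $v$ and large $j$.

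(ii) Suppose that $\Lambda_j(\theta)>M'$. Apply (8) to the policy that switches to optimal actions for $\theta+sv$ once its loss for that parameter in the epoch exceeds $M$. Markov's inequality gives
$$\mathbb P_\theta\big(\Lambda_j(\theta)>M',\ \Lambda_j(\theta+sv)\le M\big)\le C(1+|v|^2+M)/M'.$$
By contiguity, $\lambda_j(\theta+sv)=M$ in this case too, apart from an event whose probability is small when $M'$ is large.

(iii) In the remaining case the controller agrees with the policy that switches to optimal actions for $\theta$ once its loss in the epoch exceeds $M'$. Theorem 4.2 applies to that policy. So $\Lambda_j(\theta+sv)=\pi(v)+o_P(1)$, where $\pi$ is a quadratic polynomial with tight coefficients and Hessian $\tau S$. As losses are nonnegative, $\pi\ge-o_P(1)$ uniformly on bounded sets. Hence
$$\pi(v)+\pi(2m-v)\ge\tau(v-m)^TS(v-m)-o_P(1).$$
The Gaussian posterior is symmetric about $m$, and its covariance is at least that of $V$. By Anderson's inequality, the posterior mean of $\lambda_j$ is at least $\kappa(\theta)-o_P(1)$.

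Since $\kappa\le M$, letting $M'\to\infty$ proves (17).

Integrate (17) over a measurable set $B\subset K$. As $|B\triangle(B+sv)|\to0$, Fatou's lemma gives
$$\liminf_j\int_BE_\theta[1_F\lambda_j(\theta)]\,d\theta\ge\int_B\mathbb P_\theta(F)\kappa(\theta)\,d\theta.$$
The $\lambda_j$ are bounded, so this extends from the sets $B\times F$ to all measurable sets of parameters and paths. By the reverse Fatou lemma, $\limsup_JJ^{-1}\sum_{j\le J}\lambda_j\ge\kappa(\theta)$ almost surely, for almost every $\theta\in K$.

On the event $L_T=O(\log T)$, Lemma 2.1 gives $J_j\to I$, and so $\lambda_j\le\Lambda_j$ eventually. Hence $\limsup L_T/\log T\ge\kappa(\theta)/\log(1+\eta)$. Off this event the bound is trivial. Let $M\to\infty$, $\varepsilon\to0$ and $\eta\to0$. ∎

**Remark 6.1** *The constant can be positive on a set of positive measure, so the order $\log T$ in Theorem 6.1 cannot be lowered. Observe a known binary Hidden Markov process together with an independent Bernoulli($\theta$) sequence, and let the action choose which of the two next bits is paid. If $\nu$ is the law of the predictive probability of the first bit, then $g(\theta)=\int\max(t,\theta)\,\nu(dt)$. Only the first term of (13) survives, and $c(\theta)=\frac12\theta(1-\theta)\frac{d\nu}{dt}(\theta)$ almost everywhere. Binary models with absolutely continuous $\nu$ exist by [1, Section 10.2].*

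We turn to the mean loss. Call a positive function $\varphi$ *attainable* in a family if some controller has $R_T(\theta)=O(\varphi(T))$ for almost every $\theta$.

**Theorem 6.3** *The function $\varphi$ is attainable in every analytic family if and only if $\varphi(T)/\log T\to\infty$.*

**Proof:** *Sufficiency.* Use the procedure of Theorem 6.1 with a block of length $l_j$ before every epoch $j$. By Proposition 5.1 and (16), $\sup_jE_\theta\Lambda_j<\infty$. The mean loss in the first $J$ epochs and blocks is therefore $O(J+\sum_{j\le J}l_j)$, and $J=O(\log T)$. Let $l_j\to\infty$ slowly enough.

*Necessity.* We construct a family with five states, $\Theta=(0,\pi)$, $\mathcal Y=\{0,1\}$ and reward $y$. Let $e_1,\dots,e_4$ be an orthonormal basis of the vectors in $\mathbb R^5$ with sum zero, and let $\kappa>0$ be small. There are two actions.

- Under *wait* the read-out is a fair coin, and $Q^T=\frac15\mathbf 1\mathbf 1^T+\frac1{10}O_\theta$. Here $O_\theta$ annihilates $\mathbf 1$, rotates the plane of $e_1,e_2$ by $\theta$, fixes $e_3$ and halves $e_4$.
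- Under *cash* the vector of probabilities of $y=1$ is $\frac12\mathbf 1-\frac1{10}(e_1+e_3-\kappa e_4)$. The next state is drawn from $\frac15\mathbf 1+\frac1{10}(e_1+e_3+e_4)$.

All these probabilities are positive. Start just after a cash. A cash that follows exactly $l$ waits has mean reward
$$\tfrac12-10^{-l-2}c_l(\theta),\qquad c_l(\theta)=1+\cos l\theta-\kappa2^{-l}.$$
Put
$$K=\{\theta:c_l(\theta)\ge\kappa2^{-l}\text{ for all }l\},\qquad G=\{\theta:c_l(\theta)<0\text{ for some }l\}.$$
The complement of $K$ has measure at most $C\sum_l(\kappa2^{-l})^{1/2}$, so $K$ has positive measure. The set $G$ is open. It is dense, because it contains the odd multiples of every $\pi/l$ that lie in $\Theta$.

For $\theta\in K$ we have $g=\frac12$, and a cash after $l$ waits costs at least $\kappa20^{-l}/100$. Such a cash contributes at most $Cl^2100^{-l}|\theta-\theta'|^2$ to the Kullback–Leibler divergence from any $\theta'$. A wait contributes nothing. Hence the divergence of the first $T$ steps satisfies
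$$\mathrm{KL}_T(\theta\,\|\,\theta')\le C_1|\theta-\theta'|^2R_T(\theta),\tag{18}$$
with $C_1$ independent of $\theta'$.

Suppose that some controller has $R_T=O(\log T)$ along a fixed subsequence, for almost every parameter. Take $\theta\in K$ and $\theta'\in G$ with this property. We use the change of measure of Lai and Robbins [8].

Repeating a profitable cycle shows that $g(\theta')=\frac12+a$ with $a>0$. Choose $l_0$ so that, under $\theta'$, a cash after more than $l_0$ waits has mean reward at most $\frac12+\frac a2$. Let $F_T$ be the event that fewer than $aT/4$ of the cashes up to time $T$ have $l\le l_0$.

Under $\theta$ each such cash has a cost bounded below, so $\mathbb P_\theta(F_T)\to1$. On $F_T$ the conditional mean rewards under $\theta'$ add up to at most $Tg(\theta')-aT/4$. By Azuma's inequality, $L_T(\theta')\ge aT/8$ on $F_T$, apart from an event of exponentially small probability. Thus $\mathbb P_{\theta'}(F_T)=O(\log T/T)$, and
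$$\mathrm{KL}_T(\theta\,\|\,\theta')\ge\mathbb P_\theta(F_T)\log\frac1{\mathbb P_{\theta'}(F_T)}-\log2\ge(1-o(1))\log T.$$
By (18), $\liminf R_T(\theta)/\log T\ge1/(C_1|\theta-\theta'|^2)$ along the subsequence. Since $\theta'$ can be taken arbitrarily close to $\theta$, this is a contradiction. ∎

Two limitations remain. At parameters with several optimal laws we have proved the bound $O(\log T)$ but have not found the best constant. Also, Theorems 6.1 and 6.3 are existence results: the cells come from Lusin's theorem, and we make no claim that the controllers can be computed.
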